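\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Local independence and signal recovery]{Local additive structure does not determine the uncertainty principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the Fourier coefficients of a signal on $G=\Z_N^d$ are lost on a set $S$. If $S$ is a generic set of size $|G|^{1-\sigma}$, a theorem of Bourgain implies that every signal with at most $c|G|$ nonzero entries can be recovered. Can genericity be replaced by a count of additive configurations in $S$? Additive energy does this for sets of size up to $|G|^{1/2}$.

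We show that for small $\sigma$ the answer is no. For a fixed prime $N$ and large $d$, we construct a set $S$ in which any $d$ points split into a bounded number of affinely independent sets, although a function with spectrum in $S$ has almost all of its $L^1$ mass on $|G|^{0.99}$ points. We deduce that no polynomial of degree at most $d/10$ in the indicator function of the missing set separates generic sets from sets on which recovery fails. We also construct functions supported on $|G|^{\gamma}$ points, for any $\gamma>0$, whose spectrum contains no large sumset, and a set of integers without large parallelepipeds that is not a $\Lambda_1$-set.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Throughout, $N$ is a prime, $G=\Z_N^d$ and $\chi(t)=e^{2\pi i t/N}$. We regard $N$ as fixed and $d$ as large. The Fourier transform of $f:G\to\mathbb C$ and its inverse are
$$\widehat f(m)=N^{-d}\sum_{x\in G}\chi(-x\cdot m)f(x),\qquad f(x)=\sum_{m\in G}\chi(x\cdot m)\widehat f(m).$$
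We call $\supp(\widehat f)$ the spectrum of $f$. We write $\|f\|_{L^1(E)}=\sum_{x\in E}|f(x)|$, while $L^p(\mu)$ refers to the uniform probability measure on $G$.

Suppose that the values $\widehat f(m)$, $m\in S$, are missing. Two signals produce the same data exactly when their difference has spectrum in $S$. The recovery of sparse signals therefore depends on how concentrated a function with spectrum in $S$ can be. For arbitrary $S$ one has the inequality
\begin{equation}\label{eq:DS}
|\supp(h)|\cdot|\supp(\widehat h)|\ge |G|\qquad (h\ne0)
\end{equation}
used by Donoho and Stark \cite{DS89}, which is sharp for subgroups. Much more is true for generic sets. By a \emph{generic set of size $|G|^{1-\sigma}$} we mean a random set that contains each point independently with probability $|G|^{-\sigma}$.

\begin{theorem}[\cite{Bo89}; see also \cite{BIK26}]\label{thm:bourgain}
Let $0<\sigma<1$ and $q=2/(1-\sigma)$. With high probability, a generic set $S$ of size $|G|^{1-\sigma}$ satisfies $\|h\|_{L^q(\mu)}\le C(q)\|h\|_{L^2(\mu)}$ for every $h$ with spectrum in $S$.
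\end{theorem}

By H\"older's inequality, every such $h$ obeys
\begin{equation}\label{eq:generic}
\|h\|_{L^1(E)}\le C'(q)\left(\frac{|E|}{|G|}\right)^{1/2}\|h\|_{L^1(G)}\qquad\text{for all }E\subset G,
\end{equation}
so signals with a positive proportion of nonzero entries can be recovered (see \cite{IM25} and Section \ref{sec:recovery}).

Theorem \ref{thm:bourgain} does not tell us whether a given set is good. Aldahleh, A.~Iosevich, J.~Iosevich, Jaimangal, Mayeli and Pack \cite{A25} set out to replace genericity by a quantity that can be computed from $S$. They used the additive energy $\Lambda(S)$, the number of solutions of $m_1+m_2=m_3+m_4$ in $S$.

\begin{theorem}[\cite{A25}]\label{thm:energy}
If $h\neq0$ is supported in $E$ and has spectrum in $S$, then $|G|\le |E|\,\Lambda^{1/3}(S)$.
\end{theorem}

They also give a version with $\max_{U\subset S}\Lambda(U)/|U|^2$ in place of $\Lambda^{1/3}(S)$. This maximum can be bounded only when $|S|=O(|G|^{1/2})$, because $\Lambda(S)\ge|S|^4/|G|$. For larger sets it is natural to count larger configurations, and higher energies and Gowers norms are proposed in \cite[Section 5]{B25}. Such counts do detect the standard obstruction, since a large coset contains large parallelepipeds and a generic set of size $|G|^{1-\sigma}$ does not. We show that there is another obstruction, which they cannot see.

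\subsection{Locally independent sets}
For $T\subset G$, let $\rk(T)$ be the largest number of affinely independent points in $T$.

\begin{definition}
A set $S\subset\Z_N^d$ is {\bf $C$-locally independent} if $|T|\le C\rk(T)$ for every $T\subset S$ with $|T|\le d$.
\end{definition}

When $C$ is an integer, Horn's theorem \cite{Ho55} says that every such $T$ is a union of $C$ affinely independent sets. The condition excludes large cosets, parallelepipeds and sumsets, together with every other configuration of at most $d$ points that has more than $C$ points per degree of freedom. The scale $d$ is the natural limit, since $\rk(T)\le d+1$. There are at most $|G|^rN^{rt}$ sets $T$ with $|T|=t$ and $\rk(T)=r$, so a union bound shows that a generic set of size $|G|^{1-\sigma}$ is $\lceil3/\sigma\rceil$-locally independent with high probability. Our main result is that this property is compatible with a polynomial failure of \eqref{eq:generic}.

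\begin{theorem}\label{thm:main}
For every prime $N$ there is a constant $C$ such that, for all large $d$, there are sets $S,E\subset G$ and a nonzero function $h$ with the following properties.
\begin{itemize}
\item[i)] The set $S$ is $C$-locally independent.
\item[ii)] The spectrum of $h$ is contained in $S$, and
$$|E|\le|G|^{0.99},\qquad \|h\|_{L^1(E^c)}\le|G|^{-0.01}\|h\|_{L^1(G)}.$$
\end{itemize}
\end{theorem}

In Section \ref{sec:recovery} we hide this set inside a generic one. The result is a missing set whose additive statistics, up to order $d/10$, are those of a generic set, and for which recovery fails.

\begin{remark}
The constant $C$ cannot be smaller than $2$, and the reason is additive energy. Indeed, $j$ disjoint pairs with a common difference form $2j$ points of rank at most $j+1$. If $C<2$, each nonzero element of $S-S$ therefore has a bounded number of representations. This gives $\|h\|_{L^4(\mu)}=O(\|h\|_{L^2(\mu)})$, and hence \eqref{eq:generic}. Our value of $C$ is large, and we do not determine the smallest possible one.
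\end{remark}

\subsection{Higher energies and exact supports}
The function in Theorem \ref{thm:main} is concentrated on $E$, but it need not vanish off $E$. If we only exclude sumsets, we can make the support itself very small.

\begin{theorem}\label{thm:exact}
For every prime $N$ and every $\gamma>0$ there is an integer $a$ such that, for all large $d$, there is a nonzero $f:G\to\mathbb C$ with $|\supp(f)|\le|G|^{\gamma}$ whose spectrum contains no sumset $A+B$ with $|A|=|B|=a$.
\end{theorem}

\begin{remark}
The higher energies of \cite{SS13} are $\mathsf E_a(U)=\sum_x|U\cap(U+x)|^a$, so that $\mathsf E_2=\Lambda$. Every subset $U$ of the spectrum in Theorem \ref{thm:exact} satisfies $\mathsf E_a(U)\le a^2|U|^a$, which is the smallest possible order of magnitude. To see this, count the $x$ for which $u_1-x,\dots,u_a-x$ all lie in $U$. There are fewer than $a$ of them when the points $u_i\in U$ are distinct, and at most $|U|$ otherwise. Thus the hypothesis that forces $|\supp(f)|\ge c|G|$ for $a=2$ in \cite{A25} allows $|\supp(f)|\le|G|^\gamma$ for large $a$.
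\end{remark}

\begin{remark}
Conjecture 5.2 of \cite{B25} asserts that the spectrum of $f$ contains at least $(|G|/|\supp(f)|)^{k+1}$ parallelepipeds of dimension $k$, degenerate ones included. This fails for all large $k$. In Theorem \ref{thm:exact} with $\gamma=1/2$, the edges of any parallelepiped span a space of dimension less than $j=2\lceil\log_2a\rceil$, so there are at most $|G|^{j+1}N^{jk}$ parallelepipeds.
\end{remark}

Our examples can be transferred to the integers. A set $\Sigma\subset\Z$ is a $\Lambda_q$-set if $\|H\|_{L^q(\mathbb T)}\le C\|H\|_{L^{q/2}(\mathbb T)}$ for all trigonometric polynomials $H$ with spectrum in $\Sigma$. The basic arithmetic property of these sets is that they do not contain parallelepipeds of arbitrarily large dimension \cite{Mi75,FP83,Ha88}. The converse is false, even for $q=1$.

\begin{corollary}\label{cor:integers}
There are a set $\Sigma\subset\Z$ and an integer $a$ such that $\Sigma$ contains no sumset $A+B$ with $|A|=|B|=a$, and $\Sigma$ is not a $\Lambda_1$-set.
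\end{corollary}

\subsection{Methods and related work}
The set $S$ in Theorem \ref{thm:main} is the set where a random sum of $O(\log|G|)$ characters is large, and $\widehat h$ is a power of that sum, restricted to $S$. The difficulty lies in part i). The lemmas of Chang \cite{Ch02} and Bloom \cite{Bl16} show that large spectra have \emph{small} rank, whereas we need a lower bound for the rank of every subset of at most $d$ points. The closest statement we know is due to Guruswami, H\aa stad and Kopparty \cite{GHK11}. It bounds the number of points of a Hamming ball in the span of $r$ random points of that ball. We need a failure probability that decays like $|G|^{-4r}$, and we obtain it from a dichotomy for arbitrary configurations of vectors (Lemma \ref{lem:dichotomy}). That lemma follows the principle of Friedgut and Bourgain \cite{Fr99} that a coarse threshold has a local cause. We combine it with the comparison inequality for the random-cluster model \cite{Gr06}; a similar bound for weight enumerators of codes is due to Samorodnitsky \cite{Sa20}.

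The proof of Theorem \ref{thm:exact} is a translation-invariant version of the random tensor product construction of Alon and Szegedy \cite{AS99} (see \cite{Ba24} for its bipartite form). Its building block combines an example of de Wolf \cite{dW03} with an argument of G\"o\"os, Lovett, Meka, Watson and Zuckerman \cite{GLMWZ}. We prove the forms of these tools that we use.

\section{The $L^1$ minimization algorithm and computable quantities}\label{sec:recovery}

The $L^1$ minimization algorithm returns a function of least $L^1$ norm among those whose Fourier transform agrees with $\widehat f$ outside $S$. It recovers every signal supported in $E$ if and only if $\|h\|_{L^1(E)}<\|h\|_{L^1(E^c)}$ for every nonzero $h$ with spectrum in $S$. By \eqref{eq:generic}, a generic missing set has this property whenever $|E|\le c|G|$.

Now let $h$ be as in Theorem \ref{thm:main}. The sparse signal $h1_E$ produces the same data as $-h1_{E^c}$, whose norm is smaller by a power of $|G|$. Hence $L^1$ minimization fails, and no other method can recover $h1_E$ with a bounded $L^1$ stability constant.

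Additive energy is a polynomial of degree $4$ in the variables $1_S(m)$, $m\in G$. More generally, the number of solutions in $S$ of any system of linear equations in $t$ unknowns is a polynomial of degree at most $t$. This includes all higher energies, and $\|1_S\|_{U^k}^{2^k}$ has degree at most $2^k$. The next result treats these quantities, and all their linear combinations, at once.

\begin{theorem}\label{thm:poly}
For every prime $N$ there is $\sigma_0>0$ such that the following holds for $0<\sigma\le\sigma_0$ and all large $d$. Let $R$ be a generic set of size $|G|^{1-\sigma}$. There is a random set $S\supset R$ with the following properties.
\begin{itemize}
\item[i)] For every outcome, there are a set $E$ and a nonzero $h$ with spectrum in $S$ such that
$$|E|\le|G|^{1-1/400},\qquad\|h\|_{L^1(E^c)}\le|G|^{-1/400}\|h\|_{L^1(G)}.$$
\item[ii)] Every real polynomial $\Pi$ of degree at most $d/10$ in the indicator variables of a set satisfies
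$$|\Ex\,\Pi(S)-\Ex\,\Pi(R)|\le2|G|^{-1/15}\sqrt{\operatorname{Var}\Pi(R)}.$$
\end{itemize}
\end{theorem}

Consider a criterion of the form ``if $\Pi(S)\le\tau$, then $L^1$ minimization recovers all signals with at most $|G|^{1-1/400}$ nonzero entries''. By i), our random set has $\Pi(S)>\tau$ for every outcome. By ii), $\tau$ cannot exceed the generic mean of $\Pi$ by even a fixed fraction of a standard deviation. This is so although generic sets permit recovery with $c|G|$ nonzero entries.

\begin{remark}
Part ii) is a low-degree lower bound in the sense of \cite{KWB19}. Such bounds are known for certifying properties of Gaussian matrices \cite{DKWB21}; see \cite{Gu25} for their role in harmonic analysis. Theorem \ref{thm:poly} does not rule out every polynomial time algorithm, and it leaves open the range $\sigma_0<\sigma\le1/2$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}

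We begin with two lemmas about a finite set $T$ of nonzero vectors in a finite vector space over $\Z_N$. A \emph{$p$-random} subset contains each element independently with probability $p$. For $y\in T$, let $u_y(p)$ be the probability that $y$ lies in the span of a $p$-random subset of $T\setminus\{y\}$.

\begin{lemma}\label{lem:dichotomy}
Let $0<\eta\le1/2$ and let $a$ be a positive integer. Put $t=|T|$, $r=\dim\spn T$ and $K=t/r$. Suppose that $K\ge Na/\eta$ and that $|T\cap W|\le K\dim W$ for every subspace $W$. Then at least one of the following holds.
\begin{itemize}
\item[a)] There are a subspace $W$ and vectors $y_1,\dots,y_s$, linearly independent modulo $W$, such that $s\ge\eta r$ and each coset $y_i+W$ contains at least $a$ points of $T$.
\item[b)] At least $t/2$ points $y\in T$ satisfy $u_y(\eta^3/K)\le5000\eta^4$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume that a) fails. If $X$ is a $p$-random subset of $T$, then
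\begin{equation}\label{eq:sumu}
\sum_{y\in T}u_y(p)\le\Ex|T\cap\spn X|\le K\,\Ex|X|=Kpt.
\end{equation}
By \eqref{eq:sumu} and the mean value theorem, we can fix $p\in[\eta^2/K,2\eta^2/K]$ with $\sum_yu_y'(p)\le2Kt$. Note that $p\le1/2$.

For $y\notin\spn X$, let $A_y(X)$ be the set of $z\in T\setminus\{y\}$ with $y\in\spn(X\cup\{z\})$. These are the other points of $T$ that are nonzero multiples of $y$ modulo $\spn X$. For $y\in\spn X$, put $A_y(X)=\emptyset$. Let
$$B=\{y\in T:|A_y(X)|\ge Na\},\qquad\pi_y=\Pb(y\in B).$$
If $y\in B$, then some coset $cy+\spn X$ with $c\ne0$ contains at least $a$ points of $T$. Since a) fails, $B$ has rank less than $\eta r$ modulo $\spn X$. Hence $|B|\le K(\eta r+|X|)$, and
$$\sum_y\pi_y\le(\eta+2\eta^2)t\le2\eta t.$$
By three applications of Markov's inequality, at least $t/2$ points $y$ satisfy
\begin{equation}\label{eq:goody}
u_y(p)\le12\eta^2,\qquad u_y'(p)\le12K,\qquad\pi_y\le12\eta.
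\end{equation}

Fix such a point $y$, and let $F$ be the indicator of the increasing event $y\in\spn(X\setminus\{y\})$. For $z\in T\setminus\{y\}$, let $\Delta(z)$ be the probability that $F(X\cup\{z\})\ne F(X\setminus\{z\})$. Russo's formula gives $u_y'(p)=\sum_z\Delta(z)$, and by definition $\Pb(z\in A_y(X))=(1-p)^2\Delta(z)$. Let $X'$ be an independent copy of $X$. Since
$$|A_y(X)\cap A_y(X')|\le Na+1_{\{|A_y(X')|\ge Na\}}|A_y(X)|,$$
we obtain
\begin{equation}\label{eq:levelone}
\sum_z\Delta(z)^2\le16\,\Ex|A_y(X)\cap A_y(X')|\le16\big(Na+\pi_yu_y'(p)\big)\le2320\,\eta K.
\end{equation}

Expand $F=\sum_{U\subset T\setminus\{y\}}c_U\prod_{z\in U}\frac{1_X(z)-p}{\sqrt{p(1-p)}}$ in the usual orthonormal basis. Then
$$c_\emptyset=u_y(p),\qquad c_{\{z\}}=\sqrt{p(1-p)}\,\Delta(z),\qquad\sum_Uc_U^2=u_y(p).$$
Let $I$ be an independent $\eta$-random subset of $T\setminus\{y\}$, and let $F_I$ be the conditional expectation of $F$ given $I$ and $X\cap I$. The set $X\cap I$ is $\eta p$-random, and $F_I=1$ whenever $y\in\spn(X\cap I)$. Therefore
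$$u_y(\eta p)\le\Ex F_I^2=\sum_U\eta^{|U|}c_U^2\le u_y(p)^2+\eta p\sum_z\Delta(z)^2+\eta^2u_y(p).$$
By \eqref{eq:goody} and \eqref{eq:levelone}, the right-hand side is at most $(144+4640+12)\eta^4$. Since $\eta p\ge\eta^3/K$, this proves b).
\end{proof}

On its own, \eqref{eq:sumu} would give b) with $\eta^3$ in place of $\eta^4$. This gain is what makes the construction possible.

\begin{lemma}\label{lem:moment}
Let $\ell$ be a uniformly random linear functional, let $0<\lambda\le1/N$, and let $\varepsilon_y\in\{-1,1\}$. For every $T_1\subset T$,
$$\Ex\exp\Big(\lambda\sum_{y\in T_1}\varepsilon_y\re\chi(\ell(y))\Big)\le\exp\Big(\sum_{y\in T_1}\big(\lambda^2+N\lambda\,u_y(N\lambda)\big)\Big).$$
\end{lemma}

\begin{proof}
We have $e^{x}\le e^{\lambda^2}(1+x)$ for $|x|\le\lambda\le1/2$. On $\Z_N$, the Fourier coefficients of $1\pm\lambda\re\chi(v)$ are bounded in modulus by those of
$$1+\lambda\sum_{c\ne0}\chi(cv)=1-\lambda+\lambda N1_{\{v=0\}}.$$
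Expanding the product, we see that the left-hand side in the lemma is at most $e^{\lambda^2|T_1|}Z(T_1)$, where
$$Z(U)=\Ex\prod_{y\in U}\big(1-\lambda+\lambda N1_{\{\ell(y)=0\}}\big)=\sum_{X\subset U}\lambda^{|X|}(1-\lambda)^{|U|-|X|}N^{|X|-\dim\spn X}.$$
Let $\nu_U$ be the probability measure on subsets $X\subset U$ that is proportional to the terms of this sum. Under $\nu_U$, the probability that a given element belongs to $X$, conditioned on the status of all the others, is at most $N\lambda/(1-\lambda+N\lambda)\le N\lambda$. Revealing the elements one at a time, we can therefore couple $X$ so that it is contained in an $N\lambda$-random subset of $U$. For $y\in T\setminus U$, it follows that
$$\frac{Z(U\cup\{y\})}{Z(U)}=1+\lambda(N-1)\,\nu_U(y\in\spn X)\le1+N\lambda\,u_y(N\lambda).$$
Starting from $Z(\emptyset)=1$ and adding the points of $T_1$ one by one completes the proof.
\end{proof}

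\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $n=\log|G|$. Let $\theta>0$ be a sufficiently small constant, depending only on $N$, and put
$$\eta=\Big(\frac{\theta}{20000N}\Big)^{1/4},\qquad a=\lceil1/\theta\rceil,\qquad C=\lceil Na/\eta\rceil,\qquad J=\lceil\theta^{-1.9}n\rceil.$$
Choose $v_1,\dots,v_J\in G$ and $b_1,\dots,b_J\in\Z_N$ independently and uniformly. Define
$$\ell_j(m)=v_j\cdot m+b_j,\qquad g(m)=\frac1J\sum_{j=1}^J\re\chi(\ell_j(m)),\qquad S=\{m:|g(m)|\ge\theta\}.$$
We show that each of i) and ii) holds with probability $1-o(1)$ as $d\to\infty$.

\medskip
We first prove part i). Identify $m\in G$ with $(m,1)\in\Z_N^{d+1}$. Then $\rk$ becomes linear rank, and the $\ell_j$ become independent uniformly random linear functionals. Let $\mathcal B$ be the event that
$$\Big|\frac1J\sum_{j=1}^J\chi(v_j\cdot z)\Big|\le3\theta^{0.95}\qquad\text{for all }z\in G\setminus\{0\}.$$
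Hoeffding's inequality for the real and imaginary parts gives $\Pb(\mathcal B^c)\le4|G|e^{-2n}=o(1)$.

Call $T\subset G$ \emph{critical} if $|T|\le d$ and $T$ is minimal under inclusion with $|T|>C\rk(T)$. If i) fails, then $S$ contains a critical set. A critical set of rank $r$ has exactly $t=Cr+1$ points, and it satisfies the hypotheses of Lemma \ref{lem:dichotomy}. Fix such a set and signs $(\varepsilon_y)_{y\in T}$, and let $\mathcal E$ be the event that $\varepsilon_yg(y)\ge\theta$ for all $y\in T$. We claim that
\begin{equation}\label{eq:claim}
\Pb(\mathcal B\cap\mathcal E)\le e^{-4nr}.
\end{equation}
For a given $r$, the number of choices of $T$ and of the signs is at most $|G|^rN^{rt}2^t\le e^{3nr}$, because $t\le d$. Thus \eqref{eq:claim} and a sum over $r\ge1$ will prove part i).

Suppose that alternative a) holds for $T$. Choose $A_i\subset T\cap(y_i+W)$ with $|A_i|=a$, and put
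$$w_{ij}=\frac1a\sum_{y\in A_i}\varepsilon_y\chi(\ell_j(y-y_i)).$$
The difference of two distinct points of $A_i$ has the form $(z,0)$ with $z\neq0$. Expanding the square, we find that on $\mathcal B$
\begin{equation}\label{eq:wij}
\sum_{j=1}^J|w_{ij}|^2\le J\Big(\frac1a+3\theta^{0.95}\Big)\le4J\theta^{0.95}\qquad(1\le i\le s).
\end{equation}
On $\mathcal E$ we have
\begin{equation}\label{eq:large}
\sum_{j=1}^J\re\big(w_{ij}\chi(\ell_j(y_i))\big)\ge J\theta\qquad(1\le i\le s).
\end{equation}
Condition on the restrictions of the $\ell_j$ to $W$. This determines the $w_{ij}$, while the $sJ$ values $\ell_j(y_i)$ remain independent and uniform. If \eqref{eq:wij} holds, Hoeffding's inequality bounds the conditional probability of \eqref{eq:large} by $\exp(-sJ\theta^{1.05}/8)$. Since $s\ge\eta r$, we get
$$\Pb(\mathcal B\cap\mathcal E)\le\exp(-c_N\theta^{-0.6}nr),$$
where $c_N>0$ depends only on $N$.

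Suppose instead that alternative b) holds, and let $T_1$ be the set of points that it provides. Take $\lambda=\eta^3/(NK)$. Then $\lambda\le1/C\le\theta/4$, and $Nu_y(N\lambda)\le5000N\eta^4=\theta/4$ for $y\in T_1$. The expectation in Lemma \ref{lem:moment} is therefore at most $\exp(\lambda\theta|T_1|/2)$. By Markov's inequality and the independence of the $\ell_j$,
$$\Pb(\mathcal E)\le\exp\Big(-\frac{J\lambda\theta|T_1|}2\Big)\le\exp\Big(-\frac{J\theta\eta^3r}{4N}\Big)\le\exp(-c_N\theta^{-0.15}nr).$$
In both cases \eqref{eq:claim} holds once $\theta$ is small enough. This proves part i).

\medskip
We now prove part ii). Let $k=\lceil0.52\,n/\log(1/\theta)\rceil$, and define $f$ and $h$ by
$$\widehat f=g^k,\qquad\widehat h=g^k1_S.$$
By Plancherel's identity,
\begin{equation}\label{eq:error}
\|f-h\|_{L^1(\mu)}\le\|f-h\|_{L^2(\mu)}=\Big(\sum_{m\notin S}g(m)^{2k}\Big)^{1/2}\le|G|^{1/2}\theta^k\le|G|^{-0.02}.
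\end{equation}
Let $\mathcal A\subset\Z_N^J$ be the set of sums of $k$ vectors of the form $\pm e_j$, where the $e_j$ are the standard basis vectors. Expanding the power gives
$$g(m)^k=\sum_{\alpha\in\mathcal A}\omega_\alpha\,\chi\Big(\sum_j\alpha_j\ell_j(m)\Big),$$
with deterministic weights $\omega_\alpha\ge0$ that sum to $1$. For large $d$ and small $\theta$,
$$\log|\mathcal A|\le k\log\frac{e(2J+k)}k\le k\Big(1.9\log\frac1\theta+\log\log\frac1\theta+O(1)\Big)\le0.99n,$$
since $0.52\cdot1.9=0.988$. Put $x_\alpha=-\sum_j\alpha_jv_j$ and $E=\{x_\alpha:\alpha\in\mathcal A\}$. Then $|E|\le|G|^{0.99}$ and
$$f=|G|\sum_{\alpha\in\mathcal A}\omega_\alpha\,\chi\Big(\sum_j\alpha_jb_j\Big)1_{\{x_\alpha\}}.$$
For $\alpha\ne\alpha'$ we have $\Pb(x_\alpha=x_{\alpha'})=1/|G|$. The expected total weight of those $\alpha$ that share their point $x_\alpha$ with another index is thus at most $|G|^{-0.01}$. With probability $1-o(1)$ the remaining indices have total weight at least $1/2$, and then $\|f\|_{L^1(\mu)}\ge1/2$. Since $f$ vanishes off $E$, \eqref{eq:error} gives $\|h\|_{L^1(\mu)}\ge1/3$ and $\|h1_{E^c}\|_{L^1(\mu)}\le|G|^{-0.02}$. This proves part ii).
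\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

We may assume that $\gamma\le1$. Fix an even integer $s\ge64/\gamma$, and then an even integer $b$ so large that $s\le N^b$ and $(1+N^{1-b/4})^s<2$. Let $Q(z)=z_1z_2+z_3z_4+\dots+z_{b-1}z_b$ for $z\in\Z_N^b$. On $G_0=(\Z_N^b)^s$, define the integer-valued function
$$P(x_1,\dots,x_s)=|\{i:Q(x_i)=0\}|-\frac s2.$$
It is a sum of $s$ functions of one block each, so it is a linear combination of at most $sN^b\le N^{2b}$ characters. Also $P(0)\ne0$.

\begin{lemma}\label{lem:rectangle}
If $A,B\subset G_0$ and $P$ has no zero on $A+B$, then $|A||B|\le N^{-bs/4}|G_0|^2$.
\end{lemma}

\begin{proof}
Suppose that $|A||B|>N^{-bs/4}|G_0|^2$, and let $X$ and $Y$ be independent and uniform on $A$ and $B$. Let $I\subset\{1,\dots,s\}$ be a maximal set, possibly empty, for which there are values $\alpha,\beta$ with
$$\Pb(X_I=\alpha,\ Y_I=\beta)\ge N^{-3b|I|/2}.$$
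This probability is less than $N^{-2b|I|+bs/4}$, so $|I|<s/2$. Condition on this event. Then $X$ and $Y$ are still independent. By maximality, for every nonempty $I'$ disjoint from $I$, each value of $(X_{I'},Y_{I'})$ has probability at most $N^{-3b|I'|/2}$.

Let $\xi\in\Z_N^{I^c}$ be nonzero, with support $I'$. The bilinear form associated with $Q$ is nondegenerate. The matrix with entries $\chi(\sum_{i\in I'}\xi_iQ(x_i+y_i))$, where $x,y\in(\Z_N^b)^{I'}$, therefore has orthogonal rows and norm $N^{b|I'|/2}$. The product of the $\ell^2$ norms of the distributions of $X_{I'}$ and $Y_{I'}$ is at most $N^{-3b|I'|/4}$. Hence
$$\Big|\Ex\,\chi\Big(\sum_{i\in I'}\xi_iQ(X_i+Y_i)\Big)\Big|\le N^{-b|I'|/4}.$$
The sum of these bounds over $\xi\ne0$ is at most $(1+N^{1-b/4})^s-1<1$. By Fourier inversion, $(Q(X_i+Y_i))_{i\notin I}$ takes every value in $\Z_N^{I^c}$ with positive probability. As $|I|<s/2$, some outcome has $Q(X_i+Y_i)=0$ for exactly $s/2$ of the $s$ indices. Then $P(X+Y)=0$, a contradiction.
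\end{proof}

Let $M=\lceil16d/(bs)\rceil$, and let $\phi_1,\dots,\phi_M:G\to G_0$ be independent uniformly random affine maps. Define $f$ by
$$\widehat f(m)=\prod_{i=1}^MP(\phi_i(m)).$$
Expanding the product shows that $|\supp(f)|\le N^{2bM}\le N^{32d/s+2b}\le|G|^\gamma$ for large $d$. By \eqref{eq:DS} on $G_0$, the function $P$ is nonzero on a set of density at least $N^{-2b}$. It follows that
\begin{equation}\label{eq:nonzero}
\Pb(\widehat f(0)\ne0)\ge N^{-2bM}\ge|G|^{-1}.
\end{equation}

A \emph{$k$-grid} is a set $\{m+u_i+v_j:0\le i,j<k\}$, where $u_0=v_0=0$ and the other $2k-2$ vectors $u_i,v_j$ are linearly independent. Choosing these vectors greedily shows that every sumset $A+B$ with $|A|=|B|=N^{2k}$ contains a $k$-grid.

Under a uniformly random affine map to $G_0$, the image of a $k$-grid has the law of the array $(X_i+Y_j)_{0\le i,j<k}$, where the $X_i$ and $Y_j$ are independent and uniform. If $P$ has no zero on this array, then the $X_i$ and the $Y_j$ lie in a pair of sets as in Lemma \ref{lem:rectangle}. There are at most $4^{|G_0|}$ such pairs, so the probability of this event is at most
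$$4^{|G_0|}N^{-bsk/4}\le N^{-bsk/5},$$
provided that $k$ is large in terms of $N$, $b$ and $s$. Fix such a $k$. There are at most $|G|^{2k}$ grids, so the probability that the spectrum of $f$ contains one is at most
$$|G|^{2k}N^{-bskM/5}\le|G|^{-1.2k}<|G|^{-1}.$$
By \eqref{eq:nonzero}, there is an outcome in which $f\ne0$ and the spectrum contains no $k$-grid. The theorem follows with $a=N^{2k}$. \qed

\section{Proof of Theorem \ref{thm:poly}}

Apply Theorem \ref{thm:main} in dimension $d'=\lfloor d/3\rfloor$, and regard the resulting set as a subset $S_0$ of $\Z_N^{d'}\times\{0\}\subset G$. Then $|S_0|\le|G|^{1/3}$. Let $\sigma_0=1/(10C)$, and put
$$S=R\cup\phi(S_0),$$
where $\phi$ is a uniformly random affine bijection of $G$, independent of $R$.

Extend the function $h$ of Theorem \ref{thm:main} to $G$ so that it does not depend on the last $d-d'$ coordinates. It satisfies the bounds in i), since $0.01d'\ge d/400$. If $\phi(m)=Lm+m_0$, then $\chi(m_0\cdot x)h(L^{T}x)$ has spectrum in $\phi(S_0)$, and its modulus is a rearrangement of $|h|$. This proves i).

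For ii), let $\delta=|G|^{-\sigma}$ and $D=\lfloor d/10\rfloor$. The functions
$$\psi_T(R)=\prod_{m\in T}\frac{1_R(m)-\delta}{\sqrt{\delta(1-\delta)}},\qquad|T|\le D,$$
form an orthonormal basis, under the law of $R$, for the polynomials of degree at most $D$. Conditioning on $\phi$ gives
$$\Ex\,\psi_T(S)=\Big(\frac{1-\delta}\delta\Big)^{|T|/2}p_T,\qquad p_T=\Pb(T\subset\phi(S_0)).$$
By the Cauchy--Schwarz inequality, $|\Ex\,\Pi(S)-\Ex\,\Pi(R)|^2\le V\operatorname{Var}\Pi(R)$, where
$$V=\sum_{1\le|T|\le D}\delta^{-|T|}p_T^2=\sum_{T\subset S_0,\ 1\le|T|\le D}\delta^{-|T|}p_T.$$
The second equality follows by writing one factor $p_T$ as an expectation and using the affine invariance of $p_T$.

Consider the terms of the last sum with $\rk(T)=r$. There are at most $|S_0|^rN^{rD}$ of them, and each has $|T|\le Cr$ by local independence. The map $\phi^{-1}$ sends $r$ affinely independent points of $T$ to a uniformly random affinely independent $r$-tuple. There are at least $(|G|/2)^r$ such tuples, so $p_T\le(2|S_0|/|G|)^r$. Since $N^D$ and $\delta^{-C}$ are both at most $|G|^{1/10}$,
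$$V\le\sum_{r\ge1}\Big(\frac{2|S_0|^2N^D\delta^{-C}}{|G|}\Big)^r\le\sum_{r\ge1}\big(2|G|^{-2/15}\big)^r\le4|G|^{-2/15}.$$
This proves ii). \qed

\section{Proof of Corollary \ref{cor:integers}}

In this section $C_1,C_2,\dots$ are absolute constants. Let $N$ be a large prime, and let $S$, $E$ and $h$ be as in Theorem \ref{thm:main}, with $\|h\|_{L^1(\mu)}=1$. A $k$-grid has $k^2$ points and rank $2k-1$. Hence, for large $d$, the set $S$ contains no $2C$-grid, and so no sumset $A+B$ with $|A|=|B|=a:=N^{4C}$.

Let $\nu=\lfloor N/3\rfloor$, and define on $\mathbb T^d$
$$W(z)=\prod_{i=1}^d\nu^{-2}\Big(\sum_{j=0}^{\nu-1}e^{2\pi ijz_i}\Big)^3.$$
Its spectrum lies in $[0,N)^d$. The usual estimates for the Dirichlet kernel give
$$W(0)\ge4^{-d}|G|,\qquad\int|W|\le C_1^d,\qquad\int|W|^{1/2}\le C_1^d|G|^{-1/2}.$$
For $b\in G$, put
$$H_b(z)=\frac1{|G|}\sum_{x\in G}h(x)\chi(-b\cdot x)W(z-x/N).$$
The spectrum of $H_b$ lies in $[0,N)^d$ and reduces modulo $N$ into $S-b$. It therefore contains no sumset with $|A|=|B|=a$.

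We have $\sum_b\chi(b\cdot x)H_b(x/N)=W(0)h(x)$. Bernstein's inequality, applied in each variable, gives $|G|^{-1}\sum_x|H_b(x/N)|\le C_2^d\int|H_b|$. Thus some $b$ satisfies $\int|H_b|\ge(4C_2)^{-d}$. On the other hand, splitting the sum that defines $H_b$ into $E$ and $E^c$, we get
\begin{align*}
\int|H_b|^{1/2}&\le\sum_{x\in E}\Big(\frac{|h(x)|}{|G|}\Big)^{1/2}\int|W|^{1/2}+\Big(|G|^{-0.01}\int|W|\Big)^{1/2}\\
&\le C_1^d\Big(\frac{|E|}{|G|}\Big)^{1/2}+C_1^{d/2}|G|^{-0.005}.
\end{align*}
It follows that $\|H_b\|_{1/2}\le(C_3N^{-0.01})^d\|H_b\|_1$. Fix $N$ so large that $C_3N^{-0.01}\le1/2$.

Now substitute $z=(Mw,M^2w,\dots,M^dw)$ with $w\in\mathbb T$. As $M\to\infty$ these curves equidistribute in $\mathbb T^d$, so both norms converge to their values on $\mathbb T^d$. For $M>2N$ the map $m\mapsto\sum_im_iM^i$ is a Freiman isomorphism of order $2$ on $[0,N)^d$, so it creates no new sumsets. For each large $d$ we obtain a finite set $\Sigma_d\subset\Z$ with no sumset $A+B$, $|A|=|B|=a$, that contains the spectrum of a nonzero $H$ with $\|H\|_{1/2}\le2^{1-d}\|H\|_1$.

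Both properties are preserved when $\Sigma_d$ is dilated and translated. We may therefore arrange inductively that $\Sigma_d$ consists of positive integers, that its gaps exceed every element of the earlier sets, and that $\min\Sigma_d$ exceeds ten times the sum of its diameter and the largest earlier element. The union $\Sigma$ of these sets is not a $\Lambda_1$-set.

Suppose that $A+B\subset\Sigma$ with $|A|=|B|=a$. Let $\Sigma_d$ be the last set that $A+B$ meets, say at $x+y$. For $x'\in A\setminus\{x\}$ and $y'\in B\setminus\{y\}$, consider
$$(x+y)+(x'+y')=(x+y')+(x'+y).$$
By the choice of $\min\Sigma_d$, both sides have the same number of terms in $\Sigma_d$. If this number were one, then $x-x'$ or $y-y'$ would be a difference of two elements of $\Sigma_d$ and also a difference of two earlier elements. This is impossible by the choice of the gaps. All four terms thus lie in $\Sigma_d$, so $A+B\subset\Sigma_d$, a contradiction. \qed

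\end{document}
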